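# One-inclusion Density for Lists: a log* Bound from the Pseudo-dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pseudo-dimension of a class with ordered labels bounds its one-inclusion density, whatever the number of labels. We study the corresponding question for a learner that predicts a list of $\ell$ labels. Let $d$ be the pseudo-dimension with $\ell$ thresholds per point, and assume that at most $k$ labels occur at each point. We show that the $\ell$-density and the $\ell$-DS-dimension are $O(d\,(\ell\log^2(2\ell)+\log^* k))$. For fixed $\ell$, the best earlier bound that we know of is $O(d\log k)$. In two cases we remove $k$ altogether: the $2$-density is at most $d$ when $\ell=2$, and both quantities are $O(\ell\log^2(2\ell))$ when $d=1$. Whether $k$ can be removed for $\ell\ge3$ and $d\ge2$ remains open.

*Key words:* combinatorial problems, one-inclusion hypergraph, pseudo-dimension, list learning, mistake bound

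## 1. Introduction

In the prediction model of Haussler, Littlestone, and Warmuth [7], a learner sees $n$ random points together with the values of an unknown $f\in\mathcal F$ at all but the last one, and it has to guess the remaining value. How well this can be done depends on the density of the one-inclusion graph. Rubinstein, Bartlett, and Rubinstein [12] carried this approach over to multi-valued functions. Simon and Szörényi [14] repaired a proof from [12] and thereby established that the density is at most the pseudo-dimension. The number of labels does not occur in their bound.

Later work allows the learner to answer with a list of $\ell$ labels, which counts as correct if it contains the true value. The following is known:

- Learnability with lists of size $\ell$ is characterized by the $\ell$-DS-dimension [5, 1, 3]. Pabbaraju [10], building on [6], showed that this dimension bounds the list version of the density and determines the optimal worst-case sample size.
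- The DS-dimension is defined through "pseudo-cubes", which may be arbitrarily large. The simpler $\ell$-Natarajan dimension bounds it up to a factor $O(\log k)$, for $k$ labels and fixed $\ell$ [6]. Some dependence on $k$ is unavoidable here, even for $\ell=1$ [1].

The ordinary pseudo-dimension is too large for list prediction: the class of all $\{0,1\}$-valued functions is trivial for lists of size $2$. The appropriate notion places $\ell$ thresholds at every point and asks for all combinations of the resulting $\ell+1$ cells. We call it the $\mathrm P_\ell$-dimension. It is the version without margin of the fat-shattering dimension that Pabbaraju and Sarmasarkar [11] introduced for list regression. If it equals $d$, then the $\ell$-Natarajan dimension is at most $d$, so that the density is $O(d\log k)$ for fixed $\ell$. We know of no better bound for any $\ell\ge2$.

In this paper, we prove the following for classes with linearly ordered labels and $\mathrm P_\ell$-dimension $d$:

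- If at most $k$ labels occur at each point, then the $\ell$-density and the $\ell$-DS-dimension are at most $d\,(300\,\ell\lceil\log 2\ell\rceil^2+8\log^*k)$ (Theorem 3.4). Thus $\log k$ is replaced by $\log^* k$ in the mistake bound and in the sample size.
- If $d=1$, both quantities are $O(\ell\log^2(2\ell))$, for any number of labels (Corollary 3.5).
- If $\ell=2$, the $2$-density is at most $d$, for any number of labels. The constant $1$ is optimal (Theorem 3.6).

We fall short of a complete analogue of [14]: for $\ell\ge3$ and $d\ge2$, we do not know whether the term $\log^*k$ is needed. Section A shows why our recursion cannot be made independent of $k$.

The proof of Theorem 3.4 has two ingredients. The first is a recursion, modelled on those in [13, 14], that compares a class with its own $d$-dimensional projections. Sauer-type bounds [4, 3, 6] and the Klazar–Marcus theorem on ordered patterns [8] compare a class with a power of $k$ instead, which says little when the projections are sparse. The second ingredient turns this comparison into a reduction of the label set: fixing fewer than $2d$ coordinates of a pseudo-cube removes one exponential from the number of labels. Reducing the label set by means of a few examples is an idea from [1]. Passing repeatedly from the leaves of a binary tree to its levels is familiar from the private learning of thresholds [2].

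## 2. Definitions, Notations, and Observations

Logarithms are to base $2$, and $\log^*k$ is the number of times the logarithm must be applied to $k$ until the result is at most $1$. The list size $\ell$ is a positive integer.

The letter $F$ denotes a finite subset of $\mathbb R^n$. For $I\subseteq\{1,\dots,n\}$, we write $F_I$ for the projection of $F$ to the coordinates in $I$. In particular, $|F_\emptyset|=1$ unless $F$ is empty. The *width* of $F$ is $\max_i|F_{\{i\}}|$. Only the order of the labels matters below, so a set of width at most $k$ may be regarded as a subset of $\{0,\dots,k-1\}^n$.

An *$\ell$-cut* of an ordered set is a partition into $\ell+1$ non-empty intervals, called *cells*. The cut *splits* a set $A$ if $A$ meets every cell. A *line* of $F$ in direction $i$ is a maximal non-empty subset of $F$ whose members agree in all coordinates other than $i$. The lines with at least two members are the hyperedges of the one-inclusion hypergraph.

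**Definition 2.1.** *Let $F\subseteq\mathbb R^n$ be finite.*

1. *A set $I$ of coordinates is $\mathrm P_\ell$-shattered by $F$ if one can choose an $\ell$-cut of $\mathbb R$ for every $i\in I$ such that $F_I$ meets all $(\ell+1)^{|I|}$ products of cells. The largest size of such a set is denoted as $\mathrm P_\ell\text{-dim}(F)$. For $F=\emptyset$, this number is $-1$.*
2. *An $\ell$-pseudo-cube is a non-empty finite set all of whose lines have at least $\ell+1$ members. The largest $|I|$ such that $F_I$ contains an $\ell$-pseudo-cube is denoted as $\mathrm{DS}_\ell\text{-dim}(F)$.*
3. *The $\ell$-density of a non-empty set $F$ is*
$$\mathrm{density}_\ell(F)=\frac1{|F|}\sum_{e}\max\{0,|e|-\ell\}\ ,$$
*where $e$ ranges over the lines of $F$ in all directions.*

For $\ell=1$, the first and third notions are the pseudo-dimension and the density of the graph $G_F$ from [14]. For a class $\mathcal F$ of real-valued functions, the two dimensions are the suprema over all finite subsets of the restrictions of $\mathcal F$ to finitely many points. By Theorem 1 in [10],
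$$\mathrm{density}_\ell(F)\le \mathrm{DS}_\ell\text{-dim}(F)\ . \tag{1}$$

The $\mathrm P_\ell$-dimension does not increase when we pass to a subset or to a projection. Nor does it increase under *rounding*, by which we mean applying a non-decreasing map in each coordinate. If $\mathrm P_\ell\text{-dim}(F)=d$, then some rounding of $F$ has the projection $\{0,\dots,\ell\}^d$, and hence has $\ell$-DS-dimension at least $d$. A bound on the DS-dimension in terms of $d$ must therefore grow at least linearly.

**Definition 2.2.** *A section of $F$ with $m$ coordinates is obtained by choosing a set $I$ of $n-m$ coordinates and some $q\in F_I$, keeping the members of $F$ that extend $q$, and deleting the coordinates in $I$.*

A section of a section of $F$ is a section of $F$. Passing to a section increases neither the width nor the $\mathrm P_\ell$-dimension. Every section of an $\ell$-pseudo-cube is an $\ell$-pseudo-cube, and its width is at least $\ell+1$ if it has at least one coordinate.

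**Definition 2.3.** *Let $Y\subseteq\mathbb R$ be finite. An $(a,b)$-system on $Y$ assigns to every $A\subseteq Y$ a set $W(A)$ of $\ell$-cuts of $Y$ such that the following holds:*

1. *Every cut in $W(A)$ splits $A$.*
2. *If $A\subseteq B$, then $W(A)\subseteq W(B)$.*
3. *$|A|-a\le|W(A)|\le b\,|A|$.*

## 3. Main Results

We begin with the recursion.

**Lemma 3.1.** *Suppose that there is an $(a,b)$-system on $Y$. Then every $F\subseteq Y^n$ with $\mathrm P_\ell\text{-dim}(F)\le d$ satisfies*
$$|F|\le\sum_{|I|\le d}a^{\,n-|I|}\,b^{|I|}\,|F_I|\ . \tag{2}$$

**Proof** We use induction on $n$, simultaneously for all $d\ge-1$. If $F$ is empty, both sides vanish. If $F$ is non-empty and $n=0$, both sides equal $1$. So let $F\neq\emptyset$ and $n\ge1$. We define
$$F':=F_{\{1,\dots,n-1\}}\ ,\qquad A_p:=\{t\mid (p,t)\in F\}\ ,\qquad F^c:=\{p\in F'\mid c\in W(A_p)\}\ ,$$
where $p$ ranges over $F'$ and $c$ over the $\ell$-cuts of $Y$. We claim that, for every $c$ and every $J\subseteq\{1,\dots,n-1\}$,
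$$|F|\le a\,|F'|+\sum_c|F^c|\ , \tag{3}$$
$$\mathrm P_\ell\text{-dim}(F^c)\le d-1\ , \tag{4}$$
$$\sum_c|(F^c)_J|\le b\,|F_{J\cup\{n\}}|\ . \tag{5}$$

The lemma follows from these claims. Indeed, the inductive hypothesis bounds $a|F'|$ by the sum of the terms in (2) with $n\notin I$. Together with (4) and (5), it also yields
$$\sum_c|F^c|\le\sum_{|J|\le d-1}a^{\,n-1-|J|}\,b^{|J|}\sum_c|(F^c)_J|\le\sum_{|J|\le d-1}a^{\,n-1-|J|}\,b^{|J|+1}\,|F_{J\cup\{n\}}|\ .$$
The last sum consists of the terms in (2) with $n\in I$.

To obtain (3), we sum $|A_p|\le a+|W(A_p)|$ over $p\in F'$.

For (4), let $J$ be $\mathrm P_\ell$-shattered by $F^c$. Each product of cells over $J$ is met by some $p\in F^c$, and $A_p$ meets each cell of $c$. Hence $J\cup\{n\}$ is $\mathrm P_\ell$-shattered by $F$, with the cut $c$ in coordinate $n$.

For (5), let $B_q:=\{t\mid(q,t)\in F_{J\cup\{n\}}\}$ for $q\in F_J$. If $q\in(F^c)_J$, then $q$ has an extension $p\in F'$ with $c\in W(A_p)$. Since $A_p\subseteq B_q$, it follows that $c\in W(B_q)$. Therefore
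$$\sum_c|(F^c)_J|\le\sum_{q\in F_J}|W(B_q)|\le b\sum_{q\in F_J}|B_q|=b\,|F_{J\cup\{n\}}|\ . \qquad\bullet$$

We will use two systems. The first is efficient when $k$ is large, and the second when $k$ is close to $\ell$. The second gives an ordered variant of the Sauer-type bound in [4, 3].

**Corollary 3.2.** *Let $k\ge\ell+1$, and let $F\subseteq\mathbb R^n$ have width at most $k$ and $\mathrm P_\ell$-dimension at most $d$. Then (2) holds for each of the following choices:*
$$a=2^{\ell-1}\ ,\qquad b=\lceil\log k\rceil^{\ell-1}\ ; \tag{6}$$
$$a=\ell\ ,\qquad b=\binom{k-1}{\ell}\ . \tag{7}$$

**Proof** For (7), let $Y=\{0,\dots,k-1\}$, and let $W(A)$ consist of all $\ell$-cuts that split $A$. There are $b$ cuts altogether. If $|A|>\ell$, then at least $\binom{|A|-1}{\ell}\ge|A|-\ell$ of them split $A$. Thus $W$ is an $(a,b)$-system.

For (6), let $m=\lceil\log k\rceil$ and $Y=\{0,\dots,2^m-1\}$. The *dyadic intervals* are those obtained from $Y$ by repeated halving. A dyadic interval *branches* for $A$ if $A$ meets both of its halves. For every chain
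$$u_1\supsetneq u_2\supsetneq\dots\supsetneq u_\ell$$
of intervals that branch for $A$, we put into $W(A)$ the cut whose boundaries are the midpoints of $u_1,\dots,u_\ell$. Different dyadic intervals have different midpoints, so different chains give different cuts. Clearly $W$ is monotone, and $W(\emptyset)=\emptyset$.

To see that such a cut splits $A$, pick an element of $A$ in each half of $u_\ell$. For every $j<\ell$, pick a further element in the half of $u_j$ that does not contain $u_{j+1}$. Any two of these $\ell+1$ elements are separated by one of the midpoints, so every cell contains one of them.

It remains to estimate $|W(A)|$ for $A\ne\emptyset$. Exactly $|A|-1$ intervals branch for $A$, and they form a binary tree under inclusion. A chain is determined by $u_\ell$ and the lengths of the other $\ell-1$ intervals. Hence $|W(A)|\le m^{\ell-1}|A|$. On the other hand, at most $2^{\ell-1}-1$ nodes of a binary tree have fewer than $\ell-1$ proper ancestors, and each of the other nodes is the last member of some chain. Hence $|W(A)|\ge|A|-2^{\ell-1}$. $\bullet$

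The next lemma converts (2) into a section of small width. This is where we need the actual projections on the right-hand side of (2).

**Lemma 3.3.** *Let $d,w\ge1$ be integers with $d+w\le n$, and let $a\ge\ell$ and $b\ge1$. Let $F\subseteq\mathbb R^n$ be an $\ell$-pseudo-cube that satisfies (2). Then $F$ has a section with more than $n-d-w$ coordinates whose width $k'$ satisfies*
$$w\log\frac{k'}{\ell}\le n\log\frac a\ell+d\log\frac{en}{d}+d\log b\ . \tag{8}$$

**Proof** For $0\le m\le n$, let $N_m$ be the smallest size of a section of $F$ with $m$ coordinates. Note that $N_0=1$. Since $F$ decomposes into $|F_I|$ sections with $n-|I|$ coordinates,
$$|F_I|\le\frac{|F|}{N_{n-|I|}}\ . \tag{9}$$

For each $m\ge1$, choose a section with $m$ coordinates and $N_m$ members, and let $k_m$ be its width. Along a suitable coordinate, it decomposes into $k_m$ sections with $m-1$ coordinates. Thus $N_m\ge k_mN_{m-1}$, and consequently $N_m\ge k_1k_2\cdots k_m$.

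Let $k'$ be the smallest of the $w$ numbers $k_m$ with $n-d-w<m\le n-d$. Every $k_m$ exceeds $\ell$, so that
$$N_{n-j}\ge\ell^{\,n-j}\,(k'/\ell)^w\qquad\text{for }0\le j\le d\ . \tag{10}$$
We insert (9) and (10) into (2) and divide by $|F|$. This gives
$$\Big(\frac{k'}{\ell}\Big)^w\le\sum_{j=0}^d\binom nj\Big(\frac a\ell\Big)^{n-j}b^j\le\Big(\frac{en}{d}\Big)^d\Big(\frac a\ell\Big)^n b^d\ ,$$
which is (8). $\bullet$

**Theorem 3.4.** *Let $F\subseteq\mathbb R^n$ be a non-empty finite set of width at most $k$ and $\mathrm P_\ell$-dimension at most $d$. Then*
$$\mathrm{density}_\ell(F)\le\mathrm{DS}_\ell\text{-dim}(F)\le d\,\big(300\,\ell\,\lceil\log 2\ell\rceil^2+8\log^*k\big)\ .$$

**Proof** The first inequality is (1). If $d=0$, no coordinate takes more than $\ell$ values, and the DS-dimension is $0$. So let $d\ge1$, and put
$$\lambda:=\lceil\log2\ell\rceil\ ,\qquad R:=300\,\ell\lambda^2+8\log^*k\ .$$
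The integer $R$ is divisible by $4$. Since $R\ge300$ and $\ell\le R$,
$$\log(2eR\ell)\le R/2\ . \tag{11}$$

Assume, for the sake of contradiction, that $\mathrm{DS}_\ell\text{-dim}(F)\ge Rd$. Passing to a section if necessary, we obtain an $\ell$-pseudo-cube $Q$ with exactly $Rd$ coordinates, width at most $k$, and $\mathrm P_\ell$-dimension at most $d$.

A *round* replaces $Q$ by the section from Lemma 3.3, where (2) is supplied by Corollary 3.2 for the current width of $Q$. A round loses fewer than $d+w$ coordinates. We proceed in three phases.

*Phase 1: at most $\log^*k$ rounds with (6) and $w=d$.*
Let $m$ be the logarithm of the current width, rounded up, and let $y:=m/(R\ell)$. We perform rounds as long as $y>2$. Let $m'$ and $y'$ be the values after a round. By (8) and (11),
$$m'\le1+\log\ell+R(\ell-1)+\log(eR)+(\ell-1)\log m\le R\ell+\ell\log m\ .$$
Using (11) again, we get
$$y'\le1+\frac{\log(R\ell)+\log y}{R}\le\frac32+\frac{\log y}{R}\le\max\{2,\log y\}\ .$$
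Initially $y\le k$, so the phase ends after at most $\log^*k$ rounds. These lose at most $2d\log^*k\le Rd/4$ coordinates. Thus $Q$ has at least $3Rd/4$ coordinates throughout the phase, and Lemma 3.3 is applicable in each round. At the end, $m\le2R\ell$.

*Phase 2: one round with (6) and $w=Rd/4$.*
More than $3Rd/4-d-Rd/4\ge Rd/4$ coordinates remain after this round. By (8) and (11), the new width $k'$ satisfies
$$\log\frac{k'}{\ell}\le4(\ell-1)+\frac4R\Big(\log(eR)+(\ell-1)\log(2R\ell)\Big)\le6\ell\ .$$
Since $R/4\ge75\,\ell\lambda^2$, we may pass to a section with exactly $75\,\ell\lambda^2d$ coordinates.

*Phase 3: $3\lambda$ rounds with (7) and $w=24\,\ell\lambda d$.*
Here $d+w\le25\,\ell\lambda d$. Hence all $3\lambda$ rounds can be performed, and at least one coordinate is left at the end. Let $\kappa$ be the current width, and let $x:=\log(\kappa/\ell)$. Recall that $\log(1+\eta)\ge\eta$ for $0\le\eta\le1$. Since $\kappa\ge\ell+1$, we have at all times
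$$x\ge1/\ell\ . \tag{12}$$

We first show that $b=\binom{\kappa-1}{\ell}$ satisfies $\log b\le3\ell\lambda x$.

- If $\kappa\ge2\ell$, then $x\ge1$ and $\log b\le\ell\log(e\kappa/\ell)\le3\ell x$.
- If $\kappa<2\ell$, then $\kappa-\ell\le\ell x$ and $b\le(2\ell)^{\kappa-\ell}$, so that $\log b\le\ell\lambda x$.

Next, $\log\ell\le\lambda-1$ and $\log\lambda\le\lambda-1$ imply that $\log(75e\,\ell\lambda^2)\le9\lambda$. By (8) and (12), the value $x'$ after a round satisfies
$$24\,\ell\lambda d\cdot x'\le9\lambda d+3\ell\lambda d\,x\le12\,\ell\lambda d\,x\ .$$
Each round therefore reduces $x$ by a factor of at least $2$. At the end, $x\le6\ell/(2\ell)^3<1/\ell$, which contradicts (12). $\bullet$

For $d=1$, the dependence on $k$ can be eliminated with the help of two known results.

- Marcus and Tardos [9]: an $N\times N$ zero-one matrix that avoids a given $s\times s$ permutation matrix has at most $2s^4\binom{s^2}{s}N$ ones.
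- Hanneke, Meng, Moran, and Shaeiri [6, Theorem 2.1]: if $F\subseteq\{0,\dots,k-1\}^n$, $k\ge L$, and $\mathrm{DS}_L\text{-dim}(F)\le1$, then $|F|\le L^n+n(k-L)L^{n-1}$.

**Corollary 3.5.** *If $F$ is non-empty and $\mathrm P_\ell\text{-dim}(F)\le1$, then $\mathrm{density}_\ell(F)\le\mathrm{DS}_\ell\text{-dim}(F)=O(\ell\log^2(2\ell))$, whatever the width of $F$.*

**Proof** Let $s=(\ell+1)^2$ and $L=2s^4\binom{s^2}{s}$. Consider the permutation matrix with ones at the positions $\big((\ell+1)i+j,\ (\ell+1)j+i\big)$ for $0\le i,j\le\ell$. A planar set that contains this pattern has $\mathrm P_\ell$-dimension $2$. By [9], a planar set of width $N$ and $\mathrm P_\ell$-dimension at most $1$ therefore has at most $LN$ members. A planar $L$-pseudo-cube of width $N$ has at least $(L+1)N$ members. Taking sections, we conclude that every set of $\mathrm P_\ell$-dimension at most $1$ has $L$-DS-dimension at most $1$.

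Now let $Q$ be an $\ell$-pseudo-cube with $r\ge2$ coordinates in a projection of $F$, and let $\kappa$ be its width. We claim that $Q$ has a section with $r-1$ coordinates and width at most $rL^r$. This is clear if $\kappa<L$. Otherwise $|Q|\le r\kappa L^{r-1}$ by [6]. Along a coordinate that takes $\kappa$ values, some section then has at most $rL^{r-1}$ members, which proves the claim.

Theorem 3.4, applied to this section, yields
$$r-1\le300\,\ell\lceil\log2\ell\rceil^2+8\log^*(rL^r)\ .$$
Since $\log L$ is bounded by a polynomial in $\ell$, it follows that $r=O(\ell\log^2(2\ell))$. $\bullet$

For lists of size $2$, the pseudo-dimension bound from [14] carries over without any loss. The reason is that a single label $t$ determines a $2$-cut, with the cells "below $t$", "equal to $t$", and "above $t$".

**Theorem 3.6.** *Every non-empty finite $F\subseteq\mathbb R^n$ satisfies $\mathrm{density}_2(F)\le\mathrm P_2\text{-dim}(F)$.*

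**Proof** Let $E_j(F)$ be the sum of $\max\{0,|e|-2\}$ over the lines $e$ in direction $j$, and let $E(F)=\sum_jE_j(F)$. We show by induction on $n$ that $E(F)\le d\,|F|$ whenever $\mathrm P_2\text{-dim}(F)\le d$. The cases $n=0$ and $F=\emptyset$ are trivial. With $F'$ and $A_p$ as in the proof of Lemma 3.1, let
$$F'':=\{p\in F'\mid|A_p|\ge2\}\ ,\qquad F^t:=\{p\in F'\mid t\in A_p\text{ and }\min A_p<t<\max A_p\}\ .$$
The sets $F'$ and $F''$ have $\mathrm P_2$-dimension at most $d$. As in (4), each $F^t$ has $\mathrm P_2$-dimension at most $d-1$. Counting separately for each $p$, we get
$$|F|=|F'|+|F''|+\sum_t|F^t|\qquad\text{and}\qquad E_n(F)=\sum_t|F^t|\ . \tag{13}$$
We claim that, for every $j<n$,
$$E_j(F)\le E_j(F')+E_j(F'')+\sum_tE_j(F^t)\ . \tag{14}$$
Given (14), the inductive hypothesis and (13) yield
$$E(F)\le d\,|F'|+d\,|F''|+(d-1)\sum_t|F^t|+\sum_t|F^t|=d\,|F|\ .$$

We turn to (14). For a finite set $Z$, write $\langle Z\rangle:=\min\{|Z|,2\}$. Then $E_j(F)=|F|-\sum_e\langle e\rangle$, where $e$ ranges over the lines in direction $j$, and likewise for $F'$, $F''$ and $F^t$. Fix a line $P$ of $F'$ in direction $j$, and put
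$$C_t:=\{p\in P\mid t\in A_p\}\ ,\qquad D_t:=P\cap F^t\ .$$
The non-empty sets $C_t$ correspond to the lines of $F$ in direction $j$ that project into $P$. In view of (13), it suffices to show for every $P$ that
$$\langle P\rangle+\langle P\cap F''\rangle+\sum_t\langle D_t\rangle\le\sum_t\langle C_t\rangle\ . \tag{15}$$

Let $S$ consist of the $\langle P\rangle$ members $p\in P$ for which $\min A_p$ is smallest. Let $T$ consist of the $\langle P\cap F''\rangle$ members $p\in P\cap F''$ for which $\max A_p$ is largest. Ties are broken arbitrarily. Put
$$S_t:=\{p\in S\mid\min A_p=t\}\ ,\qquad T_t:=\{p\in T\mid\max A_p=t\}\ .$$
The sets $S_t$, $T_t$ and $D_t$ are pairwise disjoint subsets of $C_t$. We verify that
$$|S_t|+|T_t|+\langle D_t\rangle\le\langle C_t\rangle\ . \tag{16}$$
By disjointness, the left-hand side is at most $|C_t|$, so we only have to bound it by $2$.

*Case 1:* $S_t\ne\emptyset$.
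Every $p\in T_t\cup D_t$ has $\min A_p<t$ and therefore belongs to $S$. All three sets are then contained in $S$, and $|S|\le2$.

*Case 2:* $S_t=\emptyset$ and $T_t\ne\emptyset$.
Every $p\in D_t$ lies in $F''$ and has $\max A_p>t$, and therefore belongs to $T$. All three sets are then contained in $T$, and $|T|\le2$.

*Case 3:* $S_t=T_t=\emptyset$.
The left-hand side of (16) is $\langle D_t\rangle\le2$.

Summing (16) over $t$ gives (15). $\bullet$

For $k\ge3$, the set $\{0,\dots,k-1\}^d$ has $\mathrm P_2$-dimension $d$ and $2$-density $d(1-2/k)$. Hence the constant in Theorem 3.6 cannot be improved.

Two known facts translate these bounds into statements about learning.

- Suppose that all non-empty subsets of $F$ have $\ell$-density at most an integer $D$. Then one can select at most $\ell$ members from every line such that each member of $F$ is left out in at most $D$ directions (see [6, 10]). By the leave-one-out argument from [7], the resulting one-inclusion list strategy errs on the last of $n$ random points with probability at most $D/n$.
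- A class of $\ell$-DS-dimension at most $D$, over any label set, has a randomized $\ell$-list learner that achieves error $\varepsilon$ with probability $1-\delta$ from $O((D+\log(1/\delta))/\varepsilon)$ examples in the realizable case [10].

A $2$-pseudo-cube with $r$ coordinates has $2$-density at least $r/3$, so Theorem 3.6 gives $\mathrm{DS}_2\text{-dim}(F)\le3\,\mathrm P_2\text{-dim}(F)$. Altogether we obtain:

**Corollary 3.7.** *Let $\mathcal F$ be a class of real-valued functions of finite $\mathrm P_\ell$-dimension $d$. In the realizable case, $\mathcal F$ is learnable with lists of size $\ell$ from $O((D+\log(1/\delta))/\varepsilon)$ examples, where $D$ is as follows:*

1. *$D=d\,(300\,\ell\lceil\log2\ell\rceil^2+8\log^*k)$ if at most $k$ labels occur at each point. In this case, the one-inclusion list strategy has the mistake bound $D/n$.*
2. *$D=3d$ if $\ell=2$, even if infinitely many labels occur.*
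3. *$D=O(\ell\log^2(2\ell))$ if $d=1$, even if infinitely many labels occur.*

## A. Systems of Cuts and the Number of Labels

For $\ell=1$, the dyadic construction is a $(1,1)$-system. For $\ell=2$, the cuts used in the proof of Theorem 3.6 form a $(2,1)$-system. If $a$ and $b$ could be chosen independently of $|Y|$ for every $\ell$, then Phase 1 would be unnecessary and the term $\log^*k$ would disappear. We show that this is impossible:

*For $\ell\ge3$ and any $a,b\ge1$, there is no $(a,b)$-system on $Y$ once $|Y|$ is large enough.*

Suppose that $W$ is such a system. Let $r=\lfloor a\rfloor+1$, and choose $h\ge r$ so large that $\binom{h-r+2}{2}>bh$. Every set $A=\{t_1<\dots<t_r\}\subseteq Y$ has $W(A)\neq\emptyset$, so we may fix a cut $c(A)\in W(A)$. Since this cut splits $A$, its boundaries lie in different gaps of $A$. Say that the first boundary lies between $t_i$ and $t_{i+1}$, and the third between $t_j$ and $t_{j+1}$. Then $j\ge i+2$.

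We apply Ramsey's theorem first to $r$-sets and then to $(r+1)$-sets. If $|Y|$ is large enough, this gives a set $H\subseteq Y$ of size $h$ with the following properties:

- The pair $(i,j)$ is the same for all $r$-sets $A\subseteq H$.
- For an $r$-set $A\subseteq H$ and $z\in H$ with $t_i<z<t_{i+1}$, the side of the first boundary of $c(A)$ on which $z$ lies depends on neither $A$ nor $z$.
- The same holds for $t_j<z<t_{j+1}$ and the third boundary.

By the second property, either $t_i$ is always the last element of $H$ before the first boundary, or $t_{i+1}$ is always the first element of $H$ after it. Hence $c(A)$ determines $t_p$ for a fixed $p\in\{i,i+1\}$. By the third property, it also determines $t_q$ for a fixed $q\in\{j,j+1\}$. Note that $p<q$.

As $A$ ranges over the $r$-subsets of $H$, the pair $(t_p,t_q)$ takes $\binom{h-r+2}{2}$ values. All the cuts $c(A)$ belong to $W(H)$. Therefore $|W(H)|>b\,|H|$, contrary to Definition 2.3.

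This argument limits our recursion only. It gives no lower bound on the density.
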